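# Bounds in a Generalization of Bivariate Probit Models with an Unrestricted Copula and a Discrete Instrument

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semiparametric generalizations of the bivariate probit model leave the marginal distributions of the unobservables free but assume a parametric copula. We measure how much this assumption contributes when a continuous regressor enters both equations and the instrument takes $K+1$ values. Without it, the treatment coefficient is point identified exactly when it occurs at least twice as a difference of instrument values. Otherwise it is only bounded, but the bounds can be very narrow. We derive closed-form moment inequalities and prove that they are asymptotically sharp for every arrangement of the instrument values. The identified set has diameter of order $K^{-2}$ under equal spacing, with an explicit constant, $(K^3\log K)^{-1}$ under random spacing, and $K^{-4}$ under an optimal spacing. With equal spacing, the minimax estimation rate is $n^{-1/2}+K^{-2}$. The conditional average treatment effect is more sensitive, with an identified set of order $K^{-1}$.

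## 1 Introduction

This paper asks how much of the treatment effect in a bivariate threshold crossing model is determined by the choice of copula. For a binary outcome $Y$ and a binary treatment $D$, the model is

$$
Y=\mathbf 1[X+\delta D-\varepsilon\ge0],\qquad D=\mathbf 1[X+Z-\nu\ge0],\tag{1.1}
$$

where $X$ is a continuous regressor and $Z$ is the index of the excluded instruments. The objects of interest are $\delta$ and the conditional average treatment effect, $ATE(x)=F(x+\delta)-F(x)$, where $F$ is the distribution function of $\varepsilon$.

Han and Lee (2019, hereafter HL19), building on Han and Vytlacil (2017), estimate such models with unknown marginals and a one-parameter copula. They accept the copula as the price of point identification. Yet in their simulations, which have the form (1.1), choosing the wrong copula matters little. When $Z$ is continuous, the matching argument of Vytlacil and Yildiz (2007) identifies $\delta$ with no copula assumption. When $Z$ is discrete, exact matches typically do not exist. How far can $\delta$ then move as the copula ranges over all those that reproduce the data?

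We answer in four steps. First, we characterize point identification. For a generic finite support, a binary instrument included, it holds only at $\delta=0$.

Second, we give observable inequalities that need no matches, and we prove that they are sharp up to a factor tending to one as the gaps in the support of $Z$ shrink. The result is uniform over all arrangements of the support.

Third, we compute the size of the identified set when $Z$ takes $K+1$ values in a fixed interval. With equal spacing, matching comparisons locate $\delta$ only within one gap, of order $K^{-1}$. The actual orders are as follows, where the first two rows take $\delta$ away from the multiples of the gap.

| Support of $Z$ | Parameter | Diameter of the identified set |
|---|---|---|
| Equally spaced | $ATE(x)$ | $K^{-1}$ |
| Equally spaced | $\delta$; smooth averages of $ATE(x)$ | $K^{-2}$ |
| Random | $\delta$ | $(K^3\log K)^{-1}$ |
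| Optimal | $\delta$ | $K^{-4}$ |

Fourth, we propose an estimator of $\delta$ that uses no copula, bandwidth or sieve, and we show that it is minimax rate optimal under equal spacing. Root-$n$ estimation is possible exactly when $K$ is at least of order $n^{1/4}$.

The closest work concerns partial identification in triangular binary models. Shaikh and Vytlacil (2011) obtain sharp ATE bounds when the covariate and the propensity score have product support, a condition that fails in (1.1). Under that condition the bounds depend on the instrument only through the extreme propensity scores, as Zhang, Frazier, Poskitt and Zhao (2022) emphasize. Here the extremes are held fixed and the interior values drive the results. Chiburis (2010) and Mourifié (2015) study bounds on more general supports, and Torgovitsky (2019) and Gu and Russell (2021) compute identified sets by optimization. Khan, Maurel and Zhang (2020) show that identification fails when $\delta$ exceeds the range of the outcome index. Yildiz (2013) and Chen, Khan and Tang (2022) develop matching estimators, and Magnac and Maurin (2008) bound coefficients in a single equation with a discrete special regressor. To our knowledge, none of these papers determines the size of the identified set in terms of the spacing of the instrument. Our inequalities apply the rearrangement inequality of Lorentz (1953).

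Section 2 treats point identification, Section 3 the size of the identified set, and Section 4 estimation. Section 5 concludes. Proofs are in the appendix.

## 2 Point Identification and Its Failure

### 2.1 The Model

**Assumption 1.** $(X,Z)\perp(\varepsilon,\nu)$. The distribution function $H$ of $(\varepsilon,\nu)$ has support $\mathbb R^2$ and absolutely continuous marginals $F$ and $G$.

**Assumption 2.** The support of $(X,Z)$ is $\mathcal X\times\mathcal Z$. Here $\mathcal X$ is a compact interval of length $\ell$, and $\mathcal Z$ consists of $K+1$ points with minimum $0$ and maximum $L$. The true coefficient satisfies $|\delta|<\min(\ell,L)$.

**Assumption 3.** The true $H$ and $F$ are three times continuously differentiable, and the true joint density $f$ is positive.

Assumption 1 defines the model and leaves the form of the copula free. Assumption 3 concerns the data generating process only and is not imposed on competing structures.

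Let $h$ be the largest gap in $\mathcal Z$, and let $\mathcal U=\mathcal X\cap(\mathcal X+\delta)$. We treat the index $Z$ as known. When $h<\ell$, the equation for $D$ identifies it up to a location normalization.

The data reveal $G(x+z)$ and the probabilities $p_j(x,z)=\Pr[Y=1,D=j\mid X=x,Z=z]$, which satisfy

$$
p_1(x,z)=H(x+\delta,x+z),\qquad p_0(x,z)=F(x)-H(x,x+z).\tag{2.1}
$$

Thus the treated reveal $H(u,v)$ along the diagonal lines $v-u\in\mathcal Z-\delta$. The untreated reveal $F(u)-H(u,v)$ along the lines $v-u\in\mathcal Z$.

The identified set $\Theta$ consists of all $d\in\mathbb R$ for which some $H^*$ satisfying Assumption 1 makes $(d,H^*)$ observationally equivalent to $(\delta,H)$. Constants $c,C>0$ may depend on $(H,\delta,\mathcal X,L)$, but not otherwise on $\mathcal Z$.

### 2.2 A Necessary and Sufficient Condition

Let $g$ be the distance from $\delta$ to the difference set $\mathcal Z-\mathcal Z$.

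**Theorem 2.1.** *Suppose Assumptions 1–3 hold. If at least two pairs $(z,z')\in\mathcal Z^2$ satisfy $z'-z=\delta$, then $\Theta=\{\delta\}$. Otherwise $\delta$ is an interior point of $\Theta$. If $g>0$, then*

$$
[\delta-cg^2,\ \delta+cg^2]\subseteq\Theta.\tag{2.2}
$$

The first statement is the matching argument of Vytlacil and Yildiz (2007). The converse shows that nothing else in the data can replace it. In particular, if the nonzero differences in $\mathcal Z$ are all distinct, a restriction on the copula is needed at every $\delta\ne0$.

### 2.3 A Regressor with Large Support

HL19 also consider a common regressor supported on the whole line. This does not remove the obstruction (2.2). Subscripts on $H$ denote partial derivatives.

**Proposition 2.1.** *Let $\mathcal X=\mathbb R$ and keep the rest of Assumptions 1–3. Suppose that, for every $N$, the ratio $(|H_1|+|H_{11}|)/f$ is bounded on $\{u\le0,\ |v-u|\le N\}$. Suppose the same on $\{u\ge0,\ |v-u|\le N\}$ with $F-H$ in place of $H$ in the numerator. If $g>0$, then (2.2) holds.*

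The tail condition holds for the standard bivariate normal distribution with any correlation in $(-1,1)$.

## 3 The Size of the Identified Set

### 3.1 Bounds without Matching

Fix a candidate $d\notin\mathcal Z-\mathcal Z$ with $|d|<L$. Call the points of $\mathcal Z-d$ *treated nodes* and the points of $\mathcal Z$ *untreated nodes*. Define the observable function

$$
q(t,z)=\begin{cases}p_1(t-d,z+d)&\text{if $z$ is a treated node},\\ -p_0(t,z)&\text{if $z$ is an untreated node}.\end{cases}
$$

**Definition 3.1.** A *triple* $T$ is a set of three consecutive nodes $z_1<z_2<z_3$, not all of the same kind. It is *upper*, with $\sigma_T=1$, if $z_2$ is treated, and *lower*, with $\sigma_T=-1$, otherwise. Let $z_T$ be the node whose kind differs from that of the other two. Let $s_T$ be the product of its distances to those two, and let $l_T\le h$ be the distance between them.

Put $a=z_3-z_2$ and $b=z_2-z_1$, and attach to the three nodes the intervals

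$$
I_1=[y+b,\ y+a+b],\qquad I_2=[y,\ y+a+b],\qquad I_3=[y,\ y+b].\tag{3.1}
$$

Given $u$, choose $y$ so that the interval attached to $z_T$ is $[u,u+l_T]$, and set

$$
Q_T(u)=\frac{\sigma_T}{l_T}\left[\int_{I_2}q(t,z_2)\,dt-\int_{I_1}q(t,z_1)\,dt-\int_{I_3}q(t,z_3)\,dt\right].
$$

If $d$ is the true coefficient, $Q_T(u)$ bounds the average of $F$ over $[u,u+l_T]$. The bound is from above for an upper triple and from below for a lower one. We eliminate $F$ by comparing an upper triple $T$ with a lower triple $T'$:

$$
S_d(u;T,T')=\frac1{l_T}\int_0^{l_T}Q_{T'}(u+t)\,dt-\frac1{l_{T'}}\int_0^{l_{T'}}Q_T(u+t)\,dt .
$$

**Theorem 3.1.** *Suppose Assumptions 1–2 hold and $[u-3h,u+3h]\subseteq\mathcal X\cap(\mathcal X+d)$. If $S_d(u;T,T')>0$, then every $d^*\in\Theta$ satisfies $(d-d^*)(z_T-z_{T'})>0$.*

One violated inequality therefore excludes $d$ and the whole half-line beyond it.

### 3.2 Asymptotic Sharpness

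For the rest of this section, Assumptions 1–3 hold and $\delta\neq0$. Write $\tilde f(u,z)=f(u,u+z)$ and define

$$
\kappa(d)=\max_{u\in\mathcal U}\ \max_{T\text{ upper},\ T'\text{ lower}}\
\frac{2(d-\delta)\int_{z_{T'}}^{z_T}\tilde f(u,z)\,dz}{s_T\,\tilde f(u,z_T)+s_{T'}\,\tilde f(u,z_{T'})}.
$$

The next theorem is the main result. It says that $\Theta$ is essentially the set where $\kappa\le1$.

**Theorem 3.2.** *For every $\eta\in(0,1)$ there is $h_0>0$ such that the following holds for every $\mathcal Z$ with $h\le h_0$ and every $d\notin\mathcal Z-\mathcal Z$ with $|d-\delta|\le h$.*

*(i) If $\kappa(d)\ge1+\eta$, then some $S_d(u;T,T')$ is positive, and $\Theta$ lies strictly on the same side of $d$ as $\delta$.*

*(ii) If $\kappa(d)\le1-\eta$, then $d\in\Theta$.*

*Moreover, $\operatorname{diam}\Theta\le Ch^2$ for all sufficiently small $h$.*

The data impose a continuum of restrictions on an unknown bivariate distribution. By part (ii), all that matters to first order is the comparison of two triples at a time. Each $s_T$ is a product of two gaps, which explains the rates below.

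### 3.3 Example 1: Equally Spaced Values

Let $\mathcal Z=\{0,h,\dots,L\}$ with $h=L/K$, and let $\tau$ be the fractional part of $\delta/h$. Put $\mathcal C=[0,L]\cap[-\delta,L-\delta]$ and

$$
\Lambda=\min_{u\in\mathcal U}\ \min_{z<z'\text{ in }\mathcal C}\frac{\tilde f(u,z)+\tilde f(u,z')}{\int_z^{z'}\tilde f(u,t)\,dt},
\qquad \Delta_K=\tfrac12\,\Lambda\,\tau(1-\tau)\,h^2 .
$$

**Theorem 3.3.** *For every $\eta\in(0,1)$ and all large $K$,*

$$
\{d:|d-\delta|\le(1-\eta)\Delta_K\}\ \subseteq\ \Theta\ \subseteq\ \{d:|d-\delta|\le(1+\eta)\Delta_K\}.
$$

To see the magnitudes, take standard normal errors with correlation $0.5$, the value $\delta=1.1$ used by HL19, and nine instrument values spanning $L=3.2$. If $\mathcal U$ contains $u=-2.1$, evaluating the ratio there at the endpoints of $\mathcal C$ gives $\Lambda<0.58$. The leading term $2\Delta_K$ of the diameter is then below $0.018$, whereas the gap is $h=0.4$.

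### 3.4 Example 2: Random and Optimal Values

**Theorem 3.4.**

*(i) Let $\mathcal Z$ consist of $0$, $L$ and $K-1$ independent uniform points of $[0,L]$. Then $K^3\log K\cdot\operatorname{diam}\Theta$ and its reciprocal are bounded in probability as $K\to\infty$.*

*(ii) Let $\mathcal Z=\{Lj/k,\ Lj/k^2,\ L-Lj/k^2:\ j=0,\dots,k\}$, so that $K=3k-2$. Then $\operatorname{diam}\Theta\le CK^{-4}$ for all large $k$.*

*(iii) For any sequence of supports with $K+1$ points, $\limsup_K K^4\operatorname{diam}\Theta>0$ at almost every $\delta$.*

The support in (ii) does not depend on $\delta$. Its two-scale pattern is the familiar one of a vernier or a nested sensor array (Pal and Vaidyanathan, 2010). Among supports with gaps of order $1/K$, equal spacing has the worst possible order.

### 3.5 Example 3: Average Treatment Effects

**Theorem 3.5.** *Let $\mathcal Z$ be equally spaced, and let $K\to\infty$ with $\tau$ bounded away from $0$ and $1$.*

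*(i) If $x$ and $x+\delta$ are interior to $\mathcal U$, the identified set of $ATE(x)$ has diameter of exact order $K^{-1}$.*

*(ii) Let $w$ be a twice continuously differentiable density such that $\operatorname{supp}w$ and $\operatorname{supp}w+\delta$ lie in the interior of $\mathcal U$. The identified set of $\int ATE(x)w(x)\,dx$ has diameter of exact order $K^{-2}$.*

The difference arises because the data cannot exclude oscillations in $F$ whose period is $h$ and whose amplitude is of order $h$.

## 4 Estimation and Convergence Rates

Let $\mathcal Z$ be equally spaced. Let $\mu$ be the product of Lebesgue measure on $\mathcal X$ and $h$ times counting measure on $\mathcal Z$. Fix $0<\bar d<\min(\ell,L)$ and a sufficiently large $M$.

**Assumption 4.** The data are a random sample of size $n$. The coefficient satisfies $|\delta|\le\bar d$. The unknown $\mu$-density of $(X,Z)$ is at least $1/M$. The errors have a joint density lying in $[1/M,M]$ on $(\mathcal X+[-2L,2L])^2$, and their marginal densities are at most $M$.

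Let $\mathcal P_K$ be the class satisfying Assumptions 1, 2 and 4. No smoothness of the densities is required.

Choose smooth, nonnegative, nonzero functions $\phi$ and $\psi$ whose supports, enlarged by $\bar d/2$, lie in the interiors of $\mathcal X$ and $[0,L]$, respectively. Let $V_i$ be the $\mu$-measure of the set of points whose nearest observation is $(X_i,Z_i)$. These weights stand in for an inverse density, much as the spacings in Lewbel and Schennach (2007) do. Define

$$
\hat\Psi(d)=\sum_{i=1}^nV_iY_i\,\phi\big(X_i+(D_i-\tfrac12)d\big)\,\psi'\big(Z_i-(D_i-\tfrac12)d\big),
\qquad \hat\delta\in\arg\min_{|d|\le\bar d}|\hat\Psi(d)| .
$$

**Theorem 4.1.** *There are $c,C>0$, depending only on $(\mathcal X,L,\bar d,M,\phi,\psi)$, such that for all $n,K\ge1$,*

$$
c\,(n^{-1/2}+K^{-2})\le\inf_{\tilde\delta}\sup_{\mathcal P_K}E|\tilde\delta-\delta|\le\sup_{\mathcal P_K}E|\hat\delta-\delta|\le C\,(n^{-1/2}+K^{-2}),
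$$

*where the infimum is over all estimators.*

## 5 Conclusions

With a discrete instrument, a copula restriction is generically needed to point identify $\delta$. Its role, however, is only to select a point from a set that shrinks at least quadratically in the gaps of the instrument. The conditional ATE depends on it more heavily. When instrument values can be chosen, as in an encouragement design, uneven spacing narrows the set for $\delta$ substantially.

These results concern structures that reproduce the data exactly. They do not bound the bias of a likelihood estimator whose copula family cannot do so. They also concern one continuous regressor. A second one that moves the two indices separately can restore exact matching.

# Appendix

## A Proofs of Results in Section 2

Throughout, $\Delta=d-\delta$ and

$$
\Gamma(u,z)=H(u-\Delta,u+z)-H(u,u+z).
$$

Under Assumption 3, $\Gamma$ and its derivatives up to order two are $O(|\Delta|)$ on compact sets. We fix three smooth cutoffs with values in $[0,1]$:

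- $\zeta$ has compact support and equals one on $\mathcal X+[-L,L]$;
- $\beta$ equals one on $[-2L,2L]$ and vanishes outside $[-2L-1,2L+1]$;
- $\beta_+$ equals $\beta$ on $(-\infty,0]$ and one on $[0,\infty)$.

**Lemma A.1.** *Let $\Xi(u,z)$ be continuous. Suppose that it vanishes for large $|u|$ and for large negative $z$, and equals a $C^1$ function $e(u)$ for large positive $z$. Suppose that $\Xi_{uz}-\Xi_{zz}\ge-\lambda\tilde f$ in the sense of distributions for some $\lambda<1$, and that*

$$
\Xi=\Gamma\ \text{ on }(\mathcal X+d)\times(\mathcal Z-d),\qquad \Xi=e\ \text{ on }\mathcal X\times\mathcal Z.\tag{A.1}
$$

*Then $H^*(u,v)=H(u,v)+\Xi(u,v-u)$ satisfies Assumption 1 with marginals $F+e$ and $G$, and $(d,H^*)$ is observationally equivalent to $(\delta,H)$.*

*Proof.* The mixed derivative of $H^*$ is $f+\Xi_{uz}-\Xi_{zz}\ge(1-\lambda)f$. The boundary conditions give the correct limits at infinity and the stated marginals. The two conditions in (A.1) are the two equations in (2.1). ∎

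### A.1 Proof of Theorem 2.1

*Two pairs.* Let $z<z'$ lie in $\mathcal Z\cap(\mathcal Z-\delta)$, and let $u\in\mathcal U$. For $t\in\{z,z'\}$, the observable $p_1(u-\delta,t+\delta)+p_0(u,t)$ equals $F(u)$. Under an equivalent structure $(d,H^*)$, it also equals

$$
F^*(u)+H^*(u+\Delta,u+t)-H^*(u,u+t).
$$

Subtracting the two equations shows that $H^*$ gives no mass to the rectangle with corners $(u,u+z)$ and $(u+\Delta,u+z')$. Full support forces $\Delta=0$.

*No pair.* Here $g>0$. By mollifying an indicator, choose a smooth $\chi:\mathbb R\to[0,1]$ with

$$
\chi=0\text{ on }\mathcal Z,\qquad \chi(z)=1\text{ if }\operatorname{dist}(z,\mathcal Z)\ge g/2,\qquad |\chi'|\le C/g,\qquad|\chi''|\le C/g^2.\tag{A.2}
$$

If $|\Delta|\le g/2$, then $|d|<L$ and $\chi=1$ on $\mathcal Z-d$. So $\Xi=\zeta(u)\beta(z)\chi(z)\Gamma(u,z)$ satisfies (A.1) with $e=0$. Its second derivatives are $O(|\Delta|/g^2)$ and are supported in a fixed compact set, on which $f$ is bounded below. Lemma A.1 applies when $|\Delta|\le cg^2$. The constant can be chosen uniformly in $\delta$, and so that the new density lies between $f/2$ and $2f$.

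*One pair.* Let $\mathcal Z\cap(\mathcal Z-\delta)=\{z_0\}$. Choose a smooth, compactly supported $\chi$ that equals one near $\mathcal Z-\delta$ and vanishes on $\mathcal Z\setminus\{z_0\}$. Put

$$
\Xi=\zeta(u)\big[\chi(z)\Gamma(u,z)+(1-\chi(z))\beta_+(z)\Gamma(u,z_0)\big].
$$

For small $|\Delta|$ this satisfies (A.1) with $e=\zeta\,\Gamma(\cdot,z_0)$. Also, $\Xi_{uz}-\Xi_{zz}$ is $O(|\Delta|)$ and is supported in a fixed compact set. Apply Lemma A.1. ∎

### A.2 Proof of Proposition 2.1

Take $\chi$ from (A.2) and a smooth nondecreasing $\omega$ with $\omega=0$ on $(-\infty,-1]$ and $\omega=1$ on $[1,\infty)$. Evaluate $\beta$ and $\chi$ at $v-u$, and $\omega$ at $u$. Set $m=\beta\chi+(1-\beta)\omega$ and

$$
H^*(u,v)=H(u-\Delta m,v)+F(u-\Delta\omega)-F(u-\Delta\omega\chi).
$$

Where $\beta=0$, this is $H(u-\Delta\omega(u),v)$. For small $|\Delta|$ it has a positive density there, and the marginals are $F^*(u)=F(u-\Delta\omega(u))$ and $G$. On the treated lines, $H^*=H(u-\Delta,v)$. On the untreated lines, $F^*-H^*=F-H$. So the data are reproduced.

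It remains to check positivity on the band $|v-u|\le2L+1$.

- For $|u|\le1$, the density is $f+O(|\Delta|/g^2)$ on a compact set.
- For $u\le-1$, we have $H^*=H(y,v)$ with $y=u-\Delta\beta\chi$. The density is $fy_u+H_{11}y_uy_v+H_1y_{uv}$, evaluated at $(y,v)$. By the tail condition it equals $f(y,v)\{1+O(|\Delta|/g^2)\}$.
- For $u\ge1$, we have $H^*=F(u-\Delta)-(F-H)(y,v)$ with $y=u-\Delta\chi$, and the same calculation applies.

This proves (2.2).

For the normal distribution, put $\varsigma=\sqrt{1-\rho^2}$ and $t=(v-\rho u)/\varsigma$, and let $\Phi$ be the standard normal distribution function. Then $H_1/f=\varsigma\Phi(t)/\Phi'(t)$ and $H_{11}=-uH_1-\rho f$. On any band, $H_1/f=O(1/|u|)$ as $u\to-\infty$. The upper tail is symmetric. ∎

## B Proofs of Results in Section 3

**Lemma B.1.** *For a continuous distribution function $H$ and the intervals (3.1),*

$$
R_H=\int_{I_2}H(t,t+z_2)\,dt-\int_{I_1}H(t,t+z_1)\,dt-\int_{I_3}H(t,t+z_3)\,dt\ \ge\ 0 .
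$$

*If $H$ has a density, $R_H$ equals $ab(a+b)/2$ times a weighted average of that density over $I_2\times(I_2+z_2)$.*

*Proof.* Translate so that $y=z_2=0$. Let $\pi(t)=t+a$ on $[0,b]$ and $\pi(t)=t-b$ on $(b,a+b]$. This map preserves Lebesgue measure on $I_2$. We have $R_H=E[k(\varepsilon,\nu)]$, where

$$
k(u,v)=\big|\{t\in I_2:t\ge u,\ t\ge v\}\big|-\big|\{t\in I_2:t\ge u,\ \pi(t)\ge v\}\big|.
$$

The first term is the smaller of $|\{t\ge u\}|$ and $|\{t\ge v\}|=|\{\pi(t)\ge v\}|$. Hence $k\ge0$, and $k=0$ outside $I_2\times I_2$. Finally,

$$
\iint k=\int(t^2-t\pi(t))\,dt=\tfrac12\int(t-\pi(t))^2dt=ab(a+b)/2.\qquad∎
$$

### B.1 Proof of Theorem 3.1

Let $(\delta,H)$ stand for any structure that generates the data, and put $H_\Delta(u,v)=H(u-\Delta,v)$. By (2.1),

$$
\begin{aligned}
q(t,z)&=H(t,t+z)-F(t)+\{F(t)+\Gamma(t,z)\}\mathbf 1[z\text{ treated}]\\
&=H_\Delta(t,t+z)-\{F(t)+\Gamma(t,z)\}\mathbf 1[z\text{ untreated}].
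\end{aligned}
$$

Use the first expression when $z_T$ is treated and the second otherwise. Functions of $t$ alone cancel in $Q_T$, since $I_1$ and $I_3$ partition $I_2$. Therefore

$$
Q_T(u)=\frac1{l_T}\int_u^{u+l_T}\{F(t)+\Gamma(t,z_T)\}\,dt+\sigma_Tr_T(u),\tag{B.1}
$$

where $r_T$ is $R_H/l_T$ or $R_{H_\Delta}/l_T$. By Lemma B.1, $r_T\ge0$.

Let $t$ be $u$ plus the sum of independent uniform variables on $[0,l_T]$ and $[0,l_{T'}]$. Both terms of $S_d$ average $F$ over the law of $t$, so

$$
S_d(u;T,T')=E[\Gamma(t,z_{T'})-\Gamma(t,z_T)]-\bar r_T-\bar r_{T'},\tag{B.2}
$$

where the bars denote averages. The difference inside the expectation is the probability of the rectangle with corners $(t-\Delta,t+z_{T'})$ and $(t,t+z_T)$, multiplied by the sign of $\Delta(z_T-z_{T'})$. Thus $S_d>0$ implies $\Delta(z_T-z_{T'})>0$. ∎

### B.2 Proof of Theorem 3.2

**Part (i).** Take $(u,T,T')$ attaining $\kappa(d)$. Move $u$ by $O(h)$ so that Theorem 3.1 applies. The density is positive and Lipschitz on compact sets, and $s_Tl_T=ab(a+b)$. Hence (B.2) and Lemma B.1 give

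$$
S_d=\{1+O(h)\}\,\Delta\int_{z_{T'}}^{z_T}\tilde f(u,z)\,dz-\{1+O(h)\}\,\frac{s_T\tilde f(u,z_T)+s_{T'}\tilde f(u,z_{T'})}2 .
$$

This is positive for small $h$, and Theorem 3.1 gives the conclusion.

Near each end of $\mathcal C=[0,L]\cap[-\delta,L-\delta]$ there are two adjacent nodes of different kinds. They are the middle nodes of an upper and a lower triple, each with $s_T\le2h^2$. Pairing triples from opposite ends yields $\kappa(d)\ge c|\Delta|/h^2$. Applying (i) on both sides of $\delta$ gives $\operatorname{diam}\Theta\le Ch^2$.

**Part (ii).** We build $\Xi$ locally in $u$ and then patch the pieces together. In this part, constants may also depend on $\eta$.

*Step 1: choice of the marginal.* Fix $u_0\in\mathcal U$ and put

$$
P(z)=\Delta\int_0^z\tilde f(u_0,t)\,dt,\qquad \alpha_T=(1-\eta)s_T\tilde f(u_0,z_T)/2 .
$$

The hypothesis gives $P(z_T)-\alpha_T\le P(z_{T'})+\alpha_{T'}$ for all upper $T$ and lower $T'$. So some number lies between all the left sides and all the right sides. It still does after being truncated to the range of $P$ on $[-2L,2L]$. Writing it as $P(z_0)$, we obtain

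$$
\sigma_T\{P(z_T)-P(z_0)\}\le\alpha_T\quad\text{for every triple }T .
$$

Define

$$
J(u,z)=\Gamma(u,z)-\Gamma(u,z_0)=-\Delta(z-z_0)\bar f(u,z),
$$

where $\bar f$ is the mean of $f$ over the rectangle with corners $(u-\Delta,u+z_0)$ and $(u,u+z)$. On compact sets, $-J(u,z)=\{P(z)-P(z_0)\}\{1+O(|u-u_0|+h)\}$. Hence there is a radius $\rho>0$, independent of $u_0$, $d$ and $\mathcal Z$, such that for $|u-u_0|\le\rho$ and small $h$,

$$
-\sigma_TJ(u,z_T)/s_T\le(1-\eta/2)\,\tilde f(u,z_T)/2\quad\text{for every triple }T.\tag{B.3}
$$

Also $|J_u|\le C|J|$, since $\bar f$ is bounded below and has bounded derivatives.

*Step 2: interpolation.* For $h<|d|$, the two lowest nodes are of the same kind, and so are the two highest. Continue the nodes at each end with the same kind and spacing $h$ until they span $[-2L-2,2L+2]$. This creates no new triple.

For $|u-u_0|\le\rho$, let $\xi(u,\cdot)$ equal $J(u,\cdot)$ at treated nodes and zero at untreated nodes. Between consecutive nodes, let it solve $\xi_{zz}=(1-\eta/4)\tilde f$.

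Take any three consecutive nodes $z_1<z_2<z_3$. The second divided difference of $J$ over them is $O(h)$. That of $\xi$ is therefore $O(h)$ if the nodes are of one kind. If they form a triple $T$, it equals $-\sigma_TJ(u,z_T)/s_T+O(h)$. By (B.3), in either case it is at most $(1-\eta/2)\tilde f(u,z_2)/2+O(h)$.

The jump of $\xi_z$ at $z_2$ equals $z_3-z_1$ times the difference between this divided difference and $(1-\eta/4)\tilde f(u,z')/2$, for some $z'\in[z_1,z_3]$. For small $h$, every jump is therefore nonpositive. Thus, in the sense of distributions,

$$
\xi_{zz}\le(1-\eta/4)\tilde f.\tag{B.4}
$$

*Step 3: the other derivatives are small.* We have $|\xi|\le Ch$. By (B.4), $\xi(u,z\pm r)\le\xi(u,z)\pm r\xi_z(u,z)+Cr^2$ for either one-sided derivative $\xi_z$. Taking $r=\sqrt h$ gives $|\xi_z|\le C\sqrt h$ for $|z|\le2L+3/2$.

The function $\xi_u$ is continuous. It equals $J_u$ at treated nodes and zero at untreated nodes, and it has a bounded second $z$-derivative between nodes. Hence $\xi_u=O(h)$, and $\xi_{uz}$ is within $O(h)$ of the slope of the chord of $\xi_u$ joining the adjacent nodes.

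If these nodes are of the same kind, that slope is $O(h)$. If they are of different kinds, the bound $|J_u|\le C|J|$ makes it at most $C$ times the absolute slope of the chord of $\xi$. So $|\xi_{uz}|\le C\sqrt h$ on the support of $\beta$.

*Step 4: patching.* Fix finitely many $u_j\in\mathcal U$ and smooth $\omega_j\ge0$ supported within $\rho$ of $u_j$, such that $\sum_j\omega_j\le1$, with equality near $\mathcal U$. Since $\mathcal U=\mathcal X\cap(\mathcal X+\delta)$, there is a smooth, compactly supported $\omega_*$ that vanishes on $\mathcal X$ and satisfies $\omega_*+\sum_j\omega_j=1$ near $\mathcal X+\delta$. These functions do not depend on $d$ or $\mathcal Z$.

Let $\xi^j$ and $z_0^j$ be the objects constructed from $u_j$, and put

$$
\Xi(u,z)=\sum_j\omega_j(u)\big\{\beta(z)\xi^j(u,z)+\beta_+(z)\Gamma(u,z_0^j)\big\}+\omega_*(u)\beta(z)\Gamma(u,z).
$$

At the original treated nodes, each brace equals $\Gamma(u,z)$. At the original untreated nodes, it equals $\Gamma(u,z_0^j)$. Hence (A.1) holds with $e=\sum_j\omega_j\Gamma(\cdot,z_0^j)$.

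The distribution $\Xi_{uz}-\Xi_{zz}$ is supported in a fixed compact set. By (B.4) and Step 3, it is at least $-(1-\eta/4)\tilde f-C\sqrt h$ there. For small $h$, Lemma A.1 applies with $\lambda=1-\eta/8$. ∎

### B.3 Proof of Theorem 3.3

If $\tau=0$, there are $K+1-|\delta|/h\ge2$ pairs, and Theorem 2.1 applies.

Otherwise, let $s(d)$ be the product of the distances from $d$ to the two adjacent multiples of $h$. Then $s(\delta)=\tau(1-\tau)h^2$, and $s$ is $h$-Lipschitz. For $|\Delta|\le2\Delta_K=\Lambda s(\delta)$, it follows that $s(d)=\{1+O(h)\}s(\delta)>0$. In particular, $d\notin\mathcal Z-\mathcal Z$.

Where the two grids overlap, the nodes alternate. The triples there are alternately upper and lower, with $s_T=s(d)$, and they come within $O(h)$ of every point of $\mathcal C$. The two remaining triples lie within $O(h)$ of the ends of $\mathcal C$ and have $s_T\ge s(d)$. Therefore

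$$
\kappa(d)=\{1+O(h)\}\frac{2|\Delta|}{\Lambda s(d)}=\{1+O(h)\}\frac{|\Delta|}{\Delta_K}.
$$

Apply Theorem 3.2 with $\eta/2$. ∎

### B.4 Proof of Theorem 3.4

**Part (i).** Let $t_K=(K^3\log K)^{-1}$ and $d=\delta\pm\lambda t_K$ for fixed $\lambda>0$. Almost surely $d\notin\mathcal Z-\mathcal Z$. Also $h\ge L/K$, and $h\to0$ in probability.

For the lower bound, note that $\kappa(d)\le C\lambda t_K/\min_Ts_T$. When $h$ is small, the nodes of a triple come from three distinct support points, at most one of which is $0$ or $L$. There are $O(K^3)$ such choices of nodes. For each choice, the differences between $z_T$ and the other two nodes have a bounded joint density on a bounded set. Their absolute product is thus below a small $t$ with probability at most $Ct\log(1/t)$. A union bound gives $\limsup_K\Pr[\kappa(d)>1/2]\le C\lambda$. Apply Theorem 3.2(ii) with $\lambda$ small.

For the upper bound, fix two separated intervals in the interior of $\mathcal C$, each shorter than $|\delta|/2$. Let $I$ be either one. Since $I$ and $I+d$ are disjoint, the nodes in $I$, given their number $N$, are independent and uniform, and their kinds are independent fair coin flips. With probability tending to one, $N$ is of order $K$.

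Represent the spacings as $|I|E_i/\sum_jE_j$ with independent standard exponential $E_i$. We have $\Pr[E_1E_2\le t]\ge e^{-2}t\log(1/t)$ for $t<1$. Apply this with $t=\sqrt\lambda/(K\log K)$ to $\lfloor N/3\rfloor$ disjoint groups of three consecutive nodes. Except with probability $Ce^{-c\sqrt\lambda}+o(1)$, the interval then contains alternating triples of both types with $s_T\le C\sqrt\lambda\,t_K$. Pairing triples from the two intervals gives $\kappa(d)\ge c\sqrt\lambda$. Apply Theorem 3.2(i) with $\lambda$ large.

**Part (ii).** Let $\delta>0$; the other case is symmetric. Take $k$ large and $d\notin\mathcal Z-\mathcal Z$ with $|\Delta|\le h$. The interval $[0,L/k]$ contains untreated nodes at spacing $L/k^2$ and exactly one treated node. It therefore contains an upper and a lower triple with $s_T\le2L^2k^{-4}$. The same holds in $[L-d-L/k,\ L-d]$, with the kinds exchanged. Hence $\kappa(d)\ge c|\Delta|k^4$, and Theorem 3.2(i) applies.

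**Part (iii).** The set $\mathcal Z-\mathcal Z$ has at most $4K^2$ points. So the set of $\delta$ with $g<\lambda K^{-2}$ has measure at most $8\lambda$. By Fatou's lemma, the same bound holds for the set on which this inequality is true for all large $K$. Letting $\lambda\to0$ shows that $\limsup_KK^2g>0$ almost everywhere. Now use (2.2). ∎

### B.5 Proof of Theorem 3.5

*Upper bounds.* Let $(d,H^*)$ be observationally equivalent to the truth, and put $e=F^*-F$. Theorem 3.3 gives $\Delta=O(h^2)$, so $d\notin\mathcal Z-\mathcal Z$ for large $K$.

Take alternating triples $T$ (upper) and $T'$ (lower), for which $l_T=l_{T'}=h$. Applied to $(d,H^*)$, identity (B.1) places $h^{-1}\int_u^{u+h}F^*$ between $Q_{T'}(u)$ and $Q_T(u)$. Applied to the truth, it shows that both bounds equal $h^{-1}\int_u^{u+h}F+O(h^2)$.

Let a bar denote the centered moving average of length $h$. We have shown that $\bar e=O(h^2)$ on compact subsets of the interior of $\mathcal U$. Since $F^*$ is monotone and $F$ is locally Lipschitz, $e=O(h)$ on such sets.

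The change in $ATE(x)$ is $e(x+d)-e(x)+O(h^2)=O(h)$. With $W(u)=w(u-d)-w(u)$, the change in the weighted average is

$$
\int We+O(h^2)=\int W\bar e+\int(W-\bar W)e+O(h^2)=O(h^2).
$$

*Lower bounds.* Keep $d=\delta$, so that $\Gamma=0$, and let $\lambda>0$ be a small constant.

For (ii), take $\chi$ from (A.2) and $\Xi=\lambda g^2W(u)\{\beta_+(z)-\beta(z)\chi(z)\}$. Then $\Xi_{uz}-\Xi_{zz}=O(\lambda)$ on a fixed compact support, and Lemma A.1 applies with $e=\lambda g^2W$. The weighted average changes by $\lambda g^2\int W^2\ge ch^2$.

For (i), let $A(u)=\lambda h\cos\{2\pi(u-x-\delta)/h\}$ and

$$
\Xi=\zeta(u)\Big[\beta(z)\{A(u)-A(u+z+\delta)\}+\{\beta_+(z)-\beta(z)\}\{A(u)-A(u+\delta)\}\Big].
$$

Since $A$ has period $h$, (A.1) holds with $e(u)=\zeta(u)\{A(u)-A(u+\delta)\}$. In the coordinates $(u,v)$, each occurrence of $A$ depends on $u$ alone or on $v$ alone. The mixed derivative therefore involves only $A$ and $A'$. It is $O(\lambda)$ on a fixed compact support, so Lemma A.1 applies. The change in $ATE(x)$ is $e(x+\delta)-e(x)=4\lambda h\sin^2(\pi\tau)$. ∎

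## C Proof of Theorem 4.1

*Population criterion.* Put

$$
m_d(x,z)=\phi(x+\tfrac d2)\psi'(z-\tfrac d2)\,p_1(x,z)+\phi(x-\tfrac d2)\psi'(z+\tfrac d2)\,p_0(x,z),
$$

with $p_0$ and $p_1$ extended to real $z$ by (2.1). Let $\Psi(d)=\iint m_d\,dx\,dz$. Substitute $(u,t)=(x+d,z-d)$ in the first term and $(u,t)=(x,z)$ in the second. The term in $F$ drops out because $\int\psi'=0$. Integration by parts then gives

$$
\Psi(d)=\iint\phi(u-\tfrac d2)\,\psi(t+\tfrac d2)\int_{u-\Delta}^uf(y,u+t)\,dy\,du\,dt .
$$

Thus $\Psi(\delta)=0$ and $|\Psi(d)|\ge c|d-\delta|$.

*Discreteness of the instrument.* We have

$$
\frac{\partial}{\partial z}\int\phi(x+\tfrac d2)H(x+\delta,x+z)\,dx=E\big[\phi(\nu-z+\tfrac d2)\mathbf 1\{\nu-z>\varepsilon-\delta\}\big].
$$

This is Lipschitz in $z\in[0,L]$, because $f$ is bounded on the square in Assumption 4. The untreated term is handled in the same way. So $z\mapsto\int m_d\,dx$ has a uniformly Lipschitz derivative and vanishes near $0$ and $L$. The error bound for the trapezoidal rule yields $\sup_d|\int m_d\,d\mu-\Psi(d)|\le Ch^2$.

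*Sampling error.* A ball centered in $\mathcal X\times\mathcal Z$, with radius $r$ at most the diameter of that set, has $\mu$-measure of order $r(r+h)$. It contains no observation with probability at most $e^{-cnr(r+h)}$. Hence the expected distance from any point to its nearest observation is $O(n^{-1/2})$.

If two points at distance $r$ share a nearest observation, one of the two open balls of radius $r/2$ around them is empty. Therefore

$$
E\sum_iV_i^2\le2\iint e^{-cn|y-y'|(|y-y'|+h)}\,d\mu(y)\,d\mu(y')\le C/n .
$$

Given the regressors, $\hat\Psi(d)$ has mean $\sum_iV_im_d(X_i,Z_i)$. The function $m_d$ is Lipschitz uniformly in $d$. So the supremum over $d$ of the distance between this mean and $\int m_d\,d\mu$ has expectation $O(n^{-1/2})$.

Let $N(d)$ be $\hat\Psi(d)$ minus its conditional mean. Both $N(d)$ and $N'(d)$ have conditional mean zero and conditional variance at most $C\sum_iV_i^2$. Since $\sup|N|\le C\int(|N|+|N'|)$, we get $E\sup|N|\le Cn^{-1/2}$.

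Combining these bounds gives $E\sup|\hat\Psi-\Psi|\le C(n^{-1/2}+h^2)$. The upper bound follows from

$$
c|\hat\delta-\delta|\le|\Psi(\hat\delta)|\le2\sup|\hat\Psi-\Psi| .
$$

*Lower bound.* Let the regressors be uniform with respect to $\mu$, and let the errors be independent standard normal with joint density $f_0$. For large $M$, every density between $f_0/2$ and $2f_0$ satisfies Assumption 4.

Take $\delta=\min(h,\bar d)/2$, so that $g\ge ch$. The construction in Section A.1 gives an observationally equivalent member of $\mathcal P_K$ whose coefficient differs by at least $ch^2$. Every estimator therefore has maximal risk at least $cK^{-2}$.

Finally, keep $f_0$ fixed and compare the coefficients $0$ and $\bar d/\sqrt n$. The cell probabilities are bounded away from zero and Lipschitz in $\delta$, so the Kullback–Leibler divergence between the two samples is bounded. Le Cam's two-point inequality gives maximal risk at least $cn^{-1/2}$. ∎
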